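# Minimum Non-Anticipativity Constraint Generation in Nearly Optimal Time for Multistage Stochastic Programs with Incomplete Scenario Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generation of a minimum-cardinality set of non-anticipativity constraints for multistage stochastic programs with gradually realized uncertainty and an arbitrary set of $n$ scenarios. Christian, Vinel, Zheng and Cremaschi gave the time bound $O(|\mathcal C|n^3)$, where $\mathcal C$ is the family of permissible event sets. For any fixed number $d$ of uncertain parameters, each revealed in its own ordered stages, we reduce this to $O(n\min\{n,\Lambda\log^{2d}n\})$. Here $\Lambda\le\sqrt{|\mathcal C|}$ is an explicit function of the numbers of stages, and $\Lambda=1$ for $d\le3$. The bound is unconditionally optimal up to the logarithmic factor, for every $n$ and all numbers of stages. For scenarios sampled from a product distribution, the expected time is near-linear for every fixed $d$. When $d$ is unbounded, a polynomial improvement on cubic time would beat exhaustive search for CNF satisfiability.

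**Keywords:** Stochastic programming, Endogenous uncertainty, Non-anticipativity constraints, Range counting

## 1. Introduction

A multistage stochastic program (MSSP) in scenario form has one copy of its decision variables for each scenario. Non-anticipativity constraints (NACs) keep two copies equal until the two scenarios can be told apart. Under *endogenous* uncertainty that moment depends on the decisions, so the NACs must appear explicitly in the model. Information may also arrive *gradually*. For example, each phase of a clinical trial rules out some outcomes for a drug and leaves others open.

Since equality is transitive, NACs are usually needed on only some pairs of scenarios. Christian et al. (2019, Theorem 3) state that their algorithm SNAC finds the fewest pairs, for an arbitrary set of $n$ scenarios, in time $O(|\mathcal C|n^3)$. With $d$ parameters of $h-1$ stages each, this is $O(h^dn^3)$.

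In this paper we determine the worst-case complexity of the problem for every fixed $d\ge2$, up to logarithmic factors. In the case just described it is
$$n\cdot\min\{n,\;h^{\lfloor d/2\rfloor-1}\}.$$
If the number of stages is unrestricted, the results are as follows.

| Parameters | Running time | Worst-case size of a minimum set |
|---|---|---|
| $d=2$ | $O(n\log^4n)$ | $\Theta(n\log n)$ |
| $d=3$ | $O(n\log^6n)$ | $\Theta(n\log^2n)$ |
| fixed $d\ge4$ | $O(n^2)$ | $\Theta(n^2)$ |

We also show that the jump at four parameters disappears for independently sampled scenarios, and we treat the case in which $d$ grows with $n$.

Section 1.1 discusses earlier work and Section 2 sets up the model. Section 3 develops the algorithms and proves the main result, Theorem 7. Section 4 proves the lower bounds, and Section 5 concludes.

### 1.1. Review of Earlier Work on NAC Generation

Reduction rules for full Cartesian scenario sets were given by Goel and Grossmann (2006) and Colvin and Maravelias (2008). For general scenario sets, Boland et al. (2016) characterized the minimal sufficient NAC sets and used their matroid structure to find a minimum one efficiently. Hooshmand and MirHassani (2016) gave a graph algorithm, and Apap and Grossmann (2017) treated endogenous and exogenous uncertainty together. Christian et al. (2019) handle gradual realization directly, and note that it can also be encoded by extra instantaneous parameters.

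Polynomial solvability is therefore not new. The earlier methods for general scenario sets work through all scenario pairs or all event sets. We know of no quadratic or near-linear bound for them that is independent of $|\mathcal C|$.

The same combinatorics governs the minimal first syzygies of a monomial ideal. See Eagon (2003), Caboara et al. (2004), and Bayer's graph criterion as described by Roune and Stillman (2012, Appendix D.2). Our Lemma 1 is a version of this criterion and of the characterization of Boland et al., and we do not claim it as new. Applied directly, it calls for a connectivity computation on up to $n$ scenarios for each of up to $\binom n2$ pairs. Our contribution is to avoid almost all of that work and to show that what remains is essentially necessary.

We use heavy children (Sleator and Tarjan, 1983), range trees (Bentley, 1980), and estimates for maxima of random vectors (Bentley et al., 1978; Devroye, 1980). The lower bounds adapt three known constructions:

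- the four-dimensional representation of complete bipartite graphs (see Agnarsson et al., 1999);
- the nets of Faure (1982);
- the split-and-list reduction of Williams (2005).

## 2. Problem Formulation and Background

### 2.1. MSSPs with gradually realized uncertainty

Let $S$ be a set of $n\ge2$ scenarios. An *event* produces an observation that depends on the scenario. It *differentiates* two scenarios if their observations differ. A set $c$ of events defines a partition $\Pi(c)$ of $S$, in which two scenarios share a block when no event of $c$ differentiates them.

Let $\mathcal C$ be the family of permissible event sets. The blocks of the partitions $\Pi(c)$, $c\in\mathcal C$, are called *cuts*. Following Christian et al. (2019, Lemma 2), a set $\mathcal N$ of scenario pairs is *sufficient* if every cut induces a connected subgraph of $(S,\mathcal N)$. We write $\mu$ for the minimum size of a sufficient set.

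We assume that $\mathcal C$ contains $\emptyset$ and is closed under union. This holds for ordered stages, freely ordered tests, precedence constraints, and exogenous information released period by period. Remark 1 explains why an assumption is needed.

Such a family can be written as
$$\mathcal C=\{c_1\cup\dots\cup c_d:\ c_i\in\mathcal C_i\},$$
where each $\mathcal C_i$ is a chain under inclusion and contains $\emptyset$. The chains $\{\emptyset,c\}$ always work, so one can take $d\le|\mathcal C|$. Typically there is one chain for each endogenous parameter and one for all exogenous information.

Put $h_i=|\mathcal C_i|\ge2$, and assume $d\ge2$ by repeating a chain if necessary. If the chains use disjoint sets of events, we speak of a *product system*. In that case $|\mathcal C|=\prod_ih_i$.

For nonempty $J\subseteq[d]=\{1,\dots,d\}$ define
$$w(J)=\frac{\prod_{j\in J}h_j}{\max_{j\in J}h_j},\qquad 
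\Lambda=\max_{\emptyset\ne J\subsetneq[d]}\min\{w(J),\,w([d]\setminus J)\}.$$
The function $w$ is nondecreasing under inclusion. We have $\Lambda\le(\prod_ih_i)^{1/2}$, and $\Lambda=1$ for $d\le3$. If all $h_i$ equal $h$, then $\Lambda=h^{\lfloor d/2\rfloor-1}$.

The blocks of the partitions $\Pi(c)$, $c\in\mathcal C_i$, together with the singletons, form a tree $T_i$ under inclusion. Equal sets count as one node. The tree has root $S$ and fewer than $2n$ nodes, and each scenario lies in at most $\min\{h_i,n\}$ internal nodes.

We take these trees as the input. Building $T_i$ takes time $O(nh_i)$ from the partitions of chain $i$, or linear time from the tree of outcomes of parameter $i$ and the scenario list. We work on a word RAM. After linear preprocessing, lowest common ancestors and ancestors at a given depth can be found in constant time (Bender and Farach-Colton, 2000, 2004). When $d$ is fixed, implied constants depend on $d$ only.

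**Remark 1.** Christian et al. do not state union closure, but their optimality claim needs some such hypothesis. Given any family $\mathcal F$ of subsets of $S$, let the event $e_F$ give one common observation on $F\in\mathcal F$ and a private observation to every other scenario. Permit only $\emptyset$ and the sets $\{e_F\}$. The problem then contains subset interconnection design, which is NP-hard (Du and Miller, 1988). For $\mathcal F=\{\{1,2,3\},\{2,3,4\}\}$, SNAC may choose the pairs $12$ and $13$ and then need two more, although $12,23,34$ suffice.

### 2.2. An Illustrative Example

In the *manufacturing model* of Christian et al. (2019), which follows Colvin and Maravelias (2008), each of $d$ products passes through ordered stages. Completing a stage reveals whether the product fails there. This is a product system with one chain per product.

With three stages, write $1,2,3$ for failure at the corresponding stage and $4$ for success. At any time, the set of outcomes still possible for a product is one of
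$$\{1,2,3,4\},\quad\{2,3,4\},\quad\{3,4\},\quad\{1\},\ \{2\},\ \{3\},\ \{4\}.\tag{1}$$
Each internal node of $T_i$ consists of the scenarios whose outcome for product $i$ lies in one of these sets.

## 3. The Proposed Approach for Generation of Minimum NAC Sets

### 3.1. Graph model

A *tuple* is a sequence $v=(v_1,\dots,v_d)$ in which $v_i$ is an internal node of $T_i$. Tuples are ordered by coordinatewise inclusion. Put $B(v)=v_1\cap\dots\cap v_d$. Since $\Pi(c_1\cup\dots\cup c_d)$ is the common refinement of the $\Pi(c_i)$, the cuts with at least two scenarios are exactly the sets $B(v)$ with at least two scenarios.

**Definition 1.** The *signature* $\sigma(r,s)$ of distinct scenarios is the tuple whose $i$th entry $\sigma_i(r,s)$ is the smallest node of $T_i$ containing both. The graph $H(v)$ has vertex set $B(v)$, and two scenarios are adjacent if they lie in the same child of $v_i$ for some $i$. Let $\kappa(v)$ be its number of components. The tuple $v$ is *split* if $\kappa(v)\ge2$.

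For distinct $r,s\in B(v)$ we have $\sigma(r,s)\le v$. Equality holds exactly when $r$ and $s$ are not adjacent in $H(v)$.

**Lemma 1.** *Let $\mathcal N_v$ be the set of pairs in $\mathcal N$ with signature $v$. Then $\mathcal N$ is sufficient if and only if adding $\mathcal N_v$ makes $H(v)$ connected for every split $v$. Hence*
$$\mu=\sum_{v\text{ split}}(\kappa(v)-1),$$
*and $\mathcal N$ is a minimum sufficient set exactly when every $\mathcal N_v$ is a spanning tree on the components of $H(v)$.*

*Proof.* A pair of $\mathcal N$ inside $B(v)$ is either an edge of $H(v)$ or a member of $\mathcal N_v$. This gives necessity.

For sufficiency, we show that $\mathcal N$ connects $B(v)$ by induction on $\sum_i|v_i|$. An edge $rs$ of $H(v)$ has a signature $u<v$. By induction, $\mathcal N$ contains a path from $r$ to $s$ inside $B(u)\subseteq B(v)$. Replacing every edge of $H(v)$ by such a path completes the step.

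The remaining claims follow because each pair has one signature, and all pairs joining different components of $H(v)$ have signature $v$. ∎

To *link* $v$ is to choose one scenario from each component of $H(v)$ and output a star on the chosen scenarios. By Lemma 1, it suffices to link every split tuple once. Linking any other tuple outputs nothing.

If $B(v)$ is given as a list, linking takes time $O(d|B(v)|)$. We find the child of each $v_i$ containing each scenario, and then search the resulting scenario–child incidence graph.

Number the leaves of each tree $0,\dots,n-1$ in depth-first order. Scenarios become points of $\{0,\dots,n-1\}^d$, nodes become intervals, and $B(v)$ becomes the set of points in a box. A *count* is a query for the number of points in a box.

A range tree can be built in time $O(dn\beta)$ and answers a count in time $O(2^d\beta)$, where $\beta=\binom{d+\lceil\log_2n\rceil}{d}$ (Bringmann et al., 2018, Lemma 2). For fixed $d$, a count thus costs $O(\log^dn)$. In large batches the logarithms can be removed by the familiar device of a large branching factor.

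**Lemma 2.** *For fixed $d$, a batch of $O(n^2)$ counts can be answered in time $O(n^2)$.*

*Proof.* By inclusion–exclusion it suffices to count, for each of $O(n^2)$ vectors $a\in\{0,\dots,n\}^d$, the points $p$ with $p_i<a_i$ for all $i$. Write all numbers with $d$ digits in base $b=\lceil(n+1)^{1/d}\rceil$. Note that $b^d=O(n)$.

A *key of $a$* is a sequence of $d$ strings whose $i$th member is a nonempty prefix of $a_i$. A *key of $p$* is a sequence of $d$ strings whose $i$th member arises from a nonempty prefix of $p_i$ by strictly increasing its last digit. A query has $d^d$ keys, and a point has at most $(db)^d=O(n)$.

Consider the first digit at which $p_i$ and $a_i$ differ. It shows that $p$ and $a$ share exactly one key if $p_i<a_i$ for all $i$, and no key otherwise. Each key is encoded by $O(1)$ integers of size $O(n)$. Radix sort therefore groups all keys in time $O(n^2)$. The answer for $a$ is the total number of point keys in its $d^d$ groups. ∎

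### 3.2. The algorithms

The first algorithm uses the fact that a split tuple with many scenarios is the signature of many pairs.

> **Algorithm 1.**
> 1. Group all scenario pairs by signature. For each signature $v$, let $V(v)$ be the set of endpoints of its pairs.
> 2. Obtain $|B(v)|$ for each signature $v$ by a count.
> 3. Whenever $|V(v)|=|B(v)|$, link $v$ using the list $V(v)$.

To go below quadratic time we must find the components of $H(v)$ without listing all pairs and without listing $B(v)$.

**Definition 2.** The *heavy child* $u^*$ of an internal node $u$ is its largest child, with ties broken by smallest scenario index. A scenario is *light at $u$* if it belongs to $u\setminus u^*$.

Every other child of $u$ has size at most $|u|/2$. So a scenario is light at no more than $\ell=\lfloor\log_2n\rfloor$ nodes of each tree. Scanning the non-heavy children lists these nodes for all scenarios in time $O(n\ell)$ per tree.

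The second algorithm builds lists $R(v)\subseteq B(v)$, storing only the nonempty ones.

> **Algorithm 2.**
> 1. For every scenario $r$ and every tuple $v$ such that $r$ is light at all $v_i$, put $r$ in $R(v)$.
> 2. For every scenario $r$, every nonempty $J\subsetneq[d]$ with $w(J)\le\Lambda$, every $k\notin J$, and every choice of nodes $(v_i)_{i\notin J}$ at which $r$ is light, perform the following *search*.
>    - Let $Q=v_k^*\cap\bigcap_{i\notin J}v_i$, represented by its box.
>    - Let $U$ be the set of all $(u_j)_{j\in J}$ such that $u_j$ is an internal node of $T_j$ containing $r$, and $Q\cap\bigcap_{j\in J}u_j\neq\emptyset$.
>    - Each minimal element $(v_j)_{j\in J}$ of $U$ completes a tuple $v$. Put $r$ in $R(v)$.
> 3. Link every $v$ with $R(v)\ne\emptyset$, treating $B(v)\setminus R(v)$, if nonempty, as a single vertex.

The next lemma justifies Step 3.

**Lemma 3.** *For every tuple $v$, all scenarios of $B(v)\setminus R(v)$ lie in the same component of $H(v)$.*

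*Proof.* Let $r$ and $s$ lie in different components. We show that one of them is in $R(v)$.

Put $J_r=\{i:r\in v_i^*\}$ and define $J_s$ in the same way. These sets are disjoint, since $r$ and $s$ are not adjacent. If one of them is empty, Step 1 lists the corresponding scenario.

Otherwise, monotonicity of $w$ gives $\min\{w(J_r),w(J_s)\}\le\Lambda$. By symmetry assume $w(J_r)\le\Lambda$. Consider the search for $r$ with $J=J_r$, some $k\in J_s$, and the nodes $(v_i)_{i\notin J}$. The scenario $s$ shows that $(v_j)_{j\in J}\in U$.

Suppose that this element is not minimal. Then some smaller element $u\in U$ has $u_j\subsetneq v_j$ for an index $j\in J$. Since $u_j$ and $v_j^*$ both contain $r$, we have $u_j\subseteq v_j^*$. Take $z\in Q\cap\bigcap_{i\in J}u_i$. Then $z\in B(v)$. It shares the child $v_j^*$ with $r$ and the child $v_k^*$ with $s$. So $r$ and $s$ are in the same component, a contradiction. Hence the element is minimal, and Step 2 puts $r$ in $R(v)$. ∎

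**Lemma 4.** *Fix $d$. If a search has $m$ minimal elements, then $m\le\Lambda$, and they can be found in time*
$$O\big(\min\{\Lambda,(m+1)^{d+1}\}\log^{d+1}n\big).$$

*Proof.* The set $U$ is upward closed in a product of $|J|\le d-1$ chains, where chain $j$ has at most $\min\{h_j,n\}$ elements. Identify chain $j$ with an integer interval $\{0,\dots,t_j\}$. One count decides membership in $U$. We run two methods in alternation and stop when either finishes.

The first method fixes all coordinates except one with the largest $h_j$. This gives at most $w(J)\le\Lambda$ lines. Each line contains at most one minimal element of $U$. Binary search finds the candidate, and testing its immediate predecessors decides whether it is minimal. This proves $m\le\Lambda$ and uses $O(\Lambda\log n)$ counts.

The second method is a standard incremental enumeration. Let $M$ be the set of minimal elements found so far. Form the grid whose values in coordinate $j$ are $t_j$ and the nonnegative numbers $y_j-1$, $y\in M$.

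If a minimal element $x\notin M$ exists, round its coordinates up to the grid, obtaining $x'\in U$. For each $y\in M$ there is a $j$ with $x_j\le y_j-1$, and then also $x'_j\le y_j-1$. So some grid point lies in $U$ and above no member of $M$.

Conversely, given such a grid point, lower its coordinates one after another as far as $U$ permits, using binary search. By upward closure the result is minimal, and it is not in $M$.

There are $m+1$ rounds. Each examines at most $(m+1)^{d-1}$ grid points, with one count and at most $m$ comparisons per point, and makes $O(\log n)$ further counts. ∎

Let $\rho$ be the sum of $m$ over all searches. There are $O(n\ell^{d-1})$ searches, so for fixed $d$
$$\rho=O(\Lambda n\ell^{d-1}).\tag{2}$$

**Lemma 5.** $\mu\le2n\ell^{d-1}+\rho$.

*Proof.* By Lemma 3, each split tuple $v$ has at least $\kappa(v)-1$ components contained in $R(v)$. Over all $v$, at most $\rho$ of these components contain a scenario that Step 2 put in $R(v)$. The others consist of scenarios that are light at every $v_i$.

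To count the latter, fix $v_1,\dots,v_{d-1}$ and let $L$ be the set of scenarios light at all these nodes. Consider the components $K\subseteq L$ of the split tuples obtained as $v_d$ varies.

Two such components are disjoint if their nodes $v_d$ are equal or disjoint. Suppose instead that $K'$ belongs to $v'$ and $K$ to $v$, with $v'_d\subsetneq v_d$. Then $B(v')$ lies in one child of $v_d$, and hence in one component of $H(v)$. Also $K'\subsetneq B(v')$, because $v'$ is split. So $K'$ is disjoint from $K$ or strictly contained in it.

These components therefore form a laminar family of distinct nonempty subsets of $L$, which has at most $2|L|$ members. Finally, the sum of $|L|$ over all choices of $v_1,\dots,v_{d-1}$ is at most $n\ell^{d-1}$. ∎

We say that $S$ is a *product sample* if the events of chain $i$ observe only a parameter $\theta_i$, and the scenarios are $n$ independent draws of $(\theta_1,\dots,\theta_d)$ from a distribution with independent coordinates. The marginals are arbitrary, and repeated draws are kept as separate scenarios.

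**Lemma 6.** *For fixed $d$ and a product sample,*
$$\mathbb E\rho=O(n\log^{d-1}n),\qquad \mathbb E\sum_{\text{searches}}(m+1)^{d+1}=O(n\log^{d^2-d-1}n).$$

*Proof.* Fix $r$, $J$ and $k$, and put $a=|J|$. Condition on all coordinates of $r$ and on the coordinates outside $J$ of all scenarios. This determines the trees $T_i$, $i\notin J$, and their heavy children. It therefore determines the at most $\ell^{d-a}$ searches in question and their sets $Q$. No such $Q$ contains $r$, since $r$ is light at $v_k$.

Fix one search. For $s\in Q$ and $j\in J$, let $X_j^s$ be the number of members of $\mathcal C_j$ that differentiate $r$ and $s$. These variables are conditionally independent, and their laws depend only on $j$. Moreover, $\sigma_j(r,s)\subseteq\sigma_j(r,s')$ if and only if $X_j^s\le X_j^{s'}$. The set $U$ is the upward closure of the vectors $(\sigma_j(r,s))_{j\in J}$, $s\in Q$. Hence $m$ is the number of distinct minimal vectors among the $X^s$.

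Add independent uniform $[0,1)$ noise to all entries, and let $m'$ be the number of minimal perturbed vectors. Then $m\le m'$. Indeed, for each minimal value, a perturbed vector that is minimal among those with this integer part is minimal overall.

Among at most $n$ independent, identically distributed vectors with $a$ independent continuous coordinates, the expected number of minimal ones is at most some $A=O(\log^{a-1}n)$ (Bentley et al., 1978). So $\mathbb Em\le A$. Summing over the $O(n\ell^{d-a})$ searches for each $a$ gives the first bound.

For higher moments we use a grouping argument, as in Devroye (1980). Fix $t$ and let $q=|Q|\ge t$. Place $t$ prescribed vectors in disjoint groups of size $\lfloor q/t\rfloor\ge q/(2t)$. If all $t$ are minimal, each is minimal in its own group. By independence and symmetry, this has probability at most $(2tA/q)^t$. Hence $\mathbb E\binom{m'}t\le(2tA)^t$, which is also true for $q<t$. It follows that $\mathbb E(m+1)^t=O(A^t)$.

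Take $t=d+1$ and sum over the searches. The exponent of $\log n$ is $d-a+(a-1)(d+1)=ad-1\le d^2-d-1$. ∎

**Theorem 7.** *A sufficient NAC set with the minimum number of scenario pairs can be computed by a deterministic algorithm within each of the following bounds.*

*(a) For fixed $d$, in time $O\big(n\min\{n,\ \Lambda\log^{2d}n\}\big)$.*

*(b) For fixed $d$ and a product sample, in expected time $O(n\log^{d^2}n)$, whatever the $h_i$ are. In this case $\mathbb E\mu=O(n\log^{d-1}n)$.*

*(c) For arbitrary $d$, in time $O(dn^3)$, and in time $n^{2+o(1)}$ if $d=o(\log n)$. If the partitions $\Pi(c)$, $c\in\mathcal C$, are listed, time $O(d|\mathcal C|n)$ also suffices.*

*Proof.* *Algorithm 1.* We always have $V(v)\subseteq B(v)$. If $v$ is split, every $r\in B(v)$ forms a pair of signature $v$ with any scenario in another component. Then $V(v)=B(v)$, so every split tuple is linked, and the output is minimum by Lemma 1.

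Step 1 takes time $O(dn^2)$ by radix sort. Each pair contributes two endpoints to one signature, so $\sum_v|V(v)|\le n(n-1)$. Hence Step 3 also takes time $O(dn^2)$.

Step 2 makes fewer than $n^2$ counts. For fixed $d$ they cost $O(n^2)$ by Lemma 2. For arbitrary $d$ they cost $O(dn^3)$ by direct scanning. For $d=o(\log n)$ they cost $n^{2+o(1)}$ with a range tree, because
$$2^d\beta\le\big(2e(1+\lceil\log_2n\rceil/d)\big)^d=n^{o(1)}.$$

*Algorithm 2.* By Lemma 3, every split tuple has $R(v)\ne\emptyset$. The same lemma shows that contracting $W=B(v)\setminus R(v)$ merges no components. So the output is minimum. It remains to implement Step 3.

Radix sort groups the listed scenarios by tuple and removes repetitions. For a given $v$, one count tells whether $W$ is empty. For each $i$ and each child $u$ of $v_i$ that meets $R(v)$, join the scenarios of $u\cap R(v)$ by a path. Attach this path to the vertex $W$ if $|u\cap B(v)|>|u\cap R(v)|$, which one count decides. The resulting graph has the same components as $H(v)$ with $W$ contracted. Building it takes $O(|R(v)|)$ counts.

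If $v$ is split and $W\ne\emptyset$, we also need one member of $W$. Repeatedly bisect the interval of $v_1$, keeping a half in which $B(v)$ has more points than $R(v)$. This takes $O(\log n)$ counts and $O(|R(v)|\log n)$ other operations. It is done for at most $\mu$ tuples.

Steps 1 and 2 make at most $n\ell^d+\rho$ insertions. By Lemma 5, the total time outside the searches is therefore
$$O\big((n\ell^d+\rho+\mu\ell)\log^dn\big)=O\big((n\ell^{d-1}+\rho)\log^{d+1}n\big).\tag{3}$$
By (2) this is $O(\Lambda n\log^{2d}n)$. By Lemma 4 the $O(n\ell^{d-1})$ searches obey the same bound. Choosing between Algorithms 1 and 2 proves (a).

For a product sample, Lemmas 4 and 6 bound the expected cost of the searches by $O(n\log^{d^2}n)$. The expectation of (3) is $O(n\log^{2d}n)$, and $2d\le d^2$. Lemmas 5 and 6 give the bound on $\mathbb E\mu$. This proves (b).

*Listed partitions.* For each listed cut $B$ with $|B|\ge2$, compute the smallest node $v_i$ of each tree that contains $B$. This takes time $O(d|B|)$. Since $B=B(u)$ for some $u\ge v$, we have $B(v)=B$. Every split tuple arises in this way, because its cut lies in no child of any of its nodes. Remove repeated tuples by radix sort and link the rest. The listed cuts have total size $|\mathcal C|n$, which completes (c). ∎

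**Remark 2.** By Lemma 1, the output uses the fewest possible pairs of each signature. It therefore also minimizes every nonnegative cost per pair that depends only on the signature. One such cost is the number of periods before exogenous information separates the pair.

### 3.3. Illustration for a Small Manufacturing Example

Take the six scenarios for two products used by Christian et al. (2019, Section 3.2). Written by their outcomes, they are $11,21,32,33,41,43$. Their fifteen pairs have nine signatures, of which five pass the test in Step 3 of Algorithm 1.

Four of these have the cuts $\{21,41\}$, $\{32,33\}$, $\{33,43\}$ and $\{41,43\}$. The fifth has the cut $\{11,21,41\}$, with components $\{11\}$ and $\{21,41\}$. Each contributes one pair, so $\mu=5$, in agreement with their result.

## 4. Lower Bounds

Every algorithm needs time $\Omega(\mu)$ to write its output. Part (a) below therefore shows that Theorem 7(a) is optimal up to $O(\log^{2d}n)$ for all parameter values, and up to a constant when $\Lambda\ge n$.

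**Theorem 8.**

*(a) Fix $d\ge2$. Every instance has $\mu=O(n\min\{n,\Lambda\log^{d-1}n\})$. For all $n\ge2$ and $h_1,\dots,h_d\ge2$, some product system has $\mu=\Omega(n\min\{n,\Lambda\})$.*

*(b) If the $h_i$ are unrestricted, the largest value of $\mu$ is $\Theta(n\log n)$ for $d=2$, $\Theta(n\log^2n)$ for $d=3$, and $\Theta(n^2)$ for fixed $d\ge4$.*

*(c) Let $0<\varepsilon\le1$. Suppose that minimum sufficient sets for the three-stage manufacturing model can be found in time $n^{3-\varepsilon}d^{O(1)}$. Then satisfiability of CNF formulas with $\nu$ variables and $q$ clauses of arbitrary width can be decided in time $2^{(1-\varepsilon/3)\nu}(\nu+q)^{O(1)}$.*

*Proof.* (a) The upper bound follows from Lemma 5, (2) and $\mu\le\binom n2$.

For the lower bound, let $J$ attain $\Lambda$ and let $J'=[d]\setminus J$. For $I\in\{J,J'\}$, the grid $\prod_{i\in I}\{0,\dots,h_i-2\}$ has at least $2^{-d}\prod_{i\in I}h_i$ points and at most $d\max_{i\in I}h_i$ different coordinate sums. Points with the same sum form an antichain, so the grid has an antichain of size at least $\Lambda/(d2^d)$. Put
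$$g=\min\big\{\lfloor n/2\rfloor,\ \lceil\Lambda/(d2^d)\rceil\big\}.$$
If $g=1$, then $\min\{n,\Lambda\}=O(1)$, and the bound $\mu\ge n-1$ suffices. That bound holds because $S$ is a cut.

Otherwise choose antichains $P$ and $P'$ of size $g$ in the two grids. Neither contains the zero vector. As scenarios take $\lfloor n/(2g)\rfloor$ copies of
$$\{(a,0):a\in P\}\cup\{(0,a'):a'\in P'\},$$
each copy with its own label. Give each remaining scenario a private label and an arbitrary vector.

Chain $i$ has $h_i-1$ events. The first reveals the label. The others reveal, in order, whether coordinate $i$ equals $h_i-2,h_i-3,\dots,1$. Thus the scenarios with a given label and with coordinate $i$ at most a given value form a node of $T_i$, if there are any.

It follows that the scenarios of one copy with vector at most $(a,a')$ form a cut. By the antichain property, this cut is $\{(a,0),(0,a')\}$. Every two-element cut belongs to every sufficient set. Hence $\mu\ge\lfloor n/(2g)\rfloor g^2\ge ng/4$.

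(b) The upper bounds follow from (a). For $d\ge4$ so does the lower bound, on taking all $h_i=n$.

Let $d\in\{2,3\}$, $n\ge3$ and $p=\lfloor\log_3n\rfloor$. Take as scenarios the $3^p$ polynomials $f\in\mathbb F_3[x]$ of degree less than $p$. The events of chain $i$ reveal $f\bmod(x-i)^t$ for $t=0,1,\dots,p$ in turn. Add $n-3^p$ further scenarios, each with a private observation at every event.

Let $t_1,\dots,t_d\ge0$ have sum $p-1$, and put $F=\prod_i(x-i)^{t_i}$. The factors $x-i$ are pairwise coprime, so the $3^{p-1}$ cosets $\{f,f+F,f-F\}$ are cuts. Each needs two pairs. Different choices of the $t_i$ give different monic polynomials $F$, so their cosets share no pair. Therefore
$$\mu\ge2\cdot3^{p-1}\binom{p+d-2}{d-1}=\Omega(n\log^{d-1}n).$$

(c) After adding at most two variables, divide the variables into three equal groups. Let $X,Y,Z$ be the sets of truth assignments to the three groups, and let $S$ be their disjoint union. Create one product for each clause, with the following outcomes.

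| | $x\in X$ | $y\in Y$ | $z\in Z$ |
|---|---|---|---|
| the assignment satisfies the clause | 1 | 2 | 4 |
| it does not | 3 | 4 | 2 |

For each literal on the first group, add a product with outcome 1 in those $x\in X$ that make the literal true, and outcome 4 in all other scenarios. Do the same for the second group and $Y$. Identical scenarios in $Z$ may be merged. We have $n=O(2^{\nu/3})$ and $d=O(\nu+q)$.

Fix $x\in X$ and $y\in Y$, and put $v=\sigma(x,y)$. A scenario lies in $B(v)$ exactly when, for every product, its outcome lies in the smallest set of (1) containing the outcomes of $x$ and $y$.

Any $x'\in X\setminus\{x\}$ makes true a literal that $x$ makes false. On that product $x$ and $y$ have outcome 4 and $x'$ has outcome 1, so $x'\notin B(v)$. In the same way, $y$ is the only member of $Y$ in $B(v)$.

The literal products exclude no $z\in Z$. A clause product excludes $z$ exactly when the outcomes of $(x,y,z)$ are $(3,4,2)$, that is, when none of the three satisfies the clause. Consequently
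$$B(v)=\{x,y\}\cup\{z\in Z:(x,y,z)\text{ satisfies the formula}\}.$$

If there is no such $z$, the pair $xy$ belongs to every sufficient set. Suppose that there is one. On the product of a literal made true by $y$, the scenarios $x$ and $z$ have outcome 4 and $y$ has outcome 1. So $\sigma(x,z)\ne v$, and $x$ is adjacent to $z$ in $H(v)$. By symmetry so is $y$. By Lemma 1, the pair $xy$ then belongs to no minimum set.

Thus the formula is unsatisfiable exactly when the computed minimum set contains every pair between $X$ and $Y$. Building the instance and checking this takes time $n^2(\nu+q)^{O(1)}$, which is within the claimed bound. ∎

**Remark 3.** Part (c) is a reduction from formulas of unbounded width, and it does not use the Exponential Time Hypothesis. The hypothesis that no such satisfiability algorithm exists remains open after the recently announced subexponential algorithms for bounded width (MIT Hardness Group et al., 2026, Section 1.2).

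## 5. Conclusions

For a fixed number of gradually realized parameters, the worst-case time needed to generate a minimum NAC set is $n\min\{n,\Lambda\}$ up to logarithmic factors. This replaces the bound $O(|\mathcal C|n^3)$. The time is near-linear for up to three parameters, and near-linear in expectation for product samples with any fixed number of parameters. With four or more parameters and unrestricted numbers of stages, it is $\Theta(n^2)$.

We have not determined the best power of the logarithm in the running time. For two parameters, for example, the complexity lies between $n\log n$ and $n\log^4n$. The constants grow quickly with $d$, and we have not tested the algorithms computationally.
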